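\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{^{\mathrm{T}}}

\begin{document}

\title{Memoryless Spacecraft Attitude Stabilization with Piecewise-constant Magnetic Dipole Moment and Jittered Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Magnetic laws for inertial pointing usually obtain damping from rate measurements or from a dynamic filter, and holding the dipole moment constant between samples is regarded as a handicap. We show that the hold can replace both. We consider a rigid spacecraft on a circular non-equatorial orbit, in a known untilted dipole field and subject to no other torque. An explicit bounded feedback is given in which each dipole moment depends only on the clock and on the current attitude sample. Only bounds on the inertia are needed. For suitable gains and fast enough sampling, the target is locally exponentially stable. If in addition some sampling instants carry a small random jitter, the target attitude is acquired with probability one from every initial state, including rates far above the Nyquist limit. In contrast, no continuous-time memoryless attitude feedback of class $C^1$ stabilizes even locally, and no periodically sampled attitude feedback stabilizes globally, even with memory.
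\end{abstract}

\section{Introduction}
Magnetorquers exert a torque on a spacecraft through the interaction of a commanded dipole moment with the geomagnetic field. The torque is orthogonal to the field, but the field turns along an inclined orbit, and so three-axis stabilization is possible. The designs for inertial pointing in \cite{lovera04,celani_aa} come in two kinds. A state feedback takes its damping from rate measurements. An output feedback takes it from a dynamic filter driven by the attitude, as is customary for fully actuated bodies \cite{lizarralde96}. In both kinds the dipole moment is orthogonal to the field, since a parallel component produces no torque.

In practice the dipole moment is held constant between samples. Celani \cite{celani15} built this constraint into the design, and proved local exponential stability for a static state feedback and for a dynamic output feedback, provided that the sampling interval and a gain are small (see also \cite{celani16}). At high rates the hold is known to be harmful. The B-dot law \cite{stickler76} and its relatives have global convergence guarantees in continuous time \cite{petit20}, whereas their versions sampled with period $T$ can spin up a spacecraft whose rate exceeds $\pi/T$ \cite{yadav20}.

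The two laws of \cite{celani15} leave out a third possibility, a \emph{static output} feedback, which uses neither rates nor a filter. In continuous time such a feedback cannot work, because the closed loop preserves volume. Here we ask whether it can work when the dipole moment is piecewise constant, and from which initial states.

The answer rests on the component that is usually discarded. In a constant field, a dipole moment set \emph{parallel} to the sampled field and then held starts at the minimum of its potential energy. Hence it can only lower the kinetic energy, whatever the rate and the inertia. From this observation we construct a bounded memoryless attitude feedback for the model of \cite{celani15}, that is, a circular non-equatorial orbit in an untilted dipole field. The feedback uses a clock and the field model, and it requires suitable gains and a small $T$. It gives local exponential stability and convergence from any prescribed bounded set (Theorem~\ref{th_bounded}). With a small random jitter of the sampling instants, it gives almost sure convergence from every initial state (Theorem~\ref{th_global}). The expected detumbling time is at most quadratic in the initial rate, and no law with comparable hold times and dipole bound has a better order. Section~\ref{sec_limits} proves the latter claim and the impossibility results.

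Some ingredients have precedents in other settings. Time-varying memoryless output feedback is known to stabilize, and even to nullify, classes of linear discrete-time and sampled systems \cite{aeyels92,artstein05,weiss05}, and the local part of our design is in that spirit. Removing energy by resetting a potential is the principle of the virtual absorbers of \cite{bupp00}. Random sampling as a remedy for aliasing goes back to \cite{shapiro60}. The proportional term and the use of a small gain to average over the orbit come from \cite{lovera04,celani_aa,celani15}. We are not aware of an earlier memoryless attitude-only stabilizer for a magnetically actuated spacecraft.

\subsection{Notations}
Symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $I$ for the identity matrix, and $\mathbb{E}$ for expectation. For $a\in\mathbb{R}^3$, matrix $a^{\times}$ is defined by $a^{\times}b=a\times b$.

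\section{Modeling and control algorithm}

Let $q=[p\tr\ q_4]\tr\in\mathbb{S}^3$ be the attitude quaternion, whose vector part $p$ is denoted $q_v$ in \cite{celani15}. The attitude matrix is
\begin{equation*}
C(q)=(q_4^2-p\tr p)I+2pp\tr-2q_4p^{\times}
\end{equation*}
and $\|C-I\|=2\|p\|$. Let $J$ be the inertia matrix, and let $\omega$ and $m$ be the angular rate and the dipole moment in the body frame. We work with the inertial angular momentum $h=C\tr J\omega$ and the inertial rate $w=C\tr\omega=A(q)h$, where $A=C\tr J^{-1}C$. The model of \cite{celani15} then reads
\begin{equation}\label{model}
\begin{aligned}
\dot p&=\tfrac12(q_4I-p^{\times})w, \qquad \dot q_4=-\tfrac12p\tr w\\
\dot h&=(C\tr m)\times B(t)
\end{aligned}
\end{equation}
where $B$ is the geomagnetic field in the inertial frame. Note that $\dot C=-Cw^{\times}$. As in \cite{celani15}, the objective is $p\to0$ and $\omega\to0$. Both quaternions $\pm\bar q$, with $\bar q=[0\ 0\ 0\ 1]\tr$, represent the target attitude.

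The orbit is circular. We take half the orbital period as the unit of time, and the equatorial field strength at the orbit's radius as the unit of field. Then
\begin{equation*}
B(t)=3(\hat m\tr\hat r(t))\hat r(t)-\hat m
\end{equation*}
where $\hat m=[0\ 0\ {-1}]\tr$ and the unit position vector $\hat r$ rotates at rate $\pi$. Thus $B$ has period $1$ and $1\le\|B\|\le2$.

\begin{assumption}\label{hyp}
The orbit is not equatorial, and $J_{min}I\le J\le J_{max}I$ with known bounds $J_{min},J_{max}>0$.
\end{assumption}

Assumption~\ref{hyp} is in force throughout. The entries of $B$ are trigonometric polynomials in $2\pi t$, and $\|B\|^2=1+3(\hat m\tr\hat r)^2$ has degree exactly one. Since a square has even degree,
\begin{equation}\label{nosquare}
\|B\|^2\not\equiv(v\tr B)^2\quad\text{for every } v\in\mathbb{R}^3 .
\end{equation}
Set $\Gamma=\|B\|^2I-BB\tr$, so that $(v\times B)\times B=-\Gamma v$ and $v\tr\Gamma v=\|v\times B\|^2$. By (\ref{nosquare}) the direction of $B$ is not constant, hence $H=\int_0^1\Gamma\,dt$ is positive definite.

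A solution of (\ref{model}) with $m=0$ is called a free motion.

\begin{lemma}\label{lem_free}
Consider a free motion with $h\ne0$, and a constant vector $v$ with $h\times v\neq0$. Neither $\|p\|^2\|w\times B\|^2$ nor $\|p\|^2\|w\times v\|^2$ vanishes identically on an interval.
\end{lemma}

\begin{IEEEproof}
All factors are analytic, so it suffices to show that none vanishes on all of $\mathbb{R}$. This is clear for $p$. Recall that $h$ and $h\tr w>0$ are constant.

If $w\times v\equiv0$, then $w$ is constant, and so is $\omega=Cw$. Euler's equation gives $\omega\times J\omega=0$, hence $h\times v=0$, a contradiction.

If $w\times B\equiv0$, then $\|\omega\|^2=(h\tr w)^2\|B\|^2/(h\tr B)^2$. This is a rational function of $\exp(2\pi\sqrt{-1}\,t)$, so it is periodic and has a finite or infinite limit as $\operatorname{Im}t\to+\infty$. By the classical solution of Euler's equations \cite[\S37]{landau}, $\|\omega\|^2$ is either constant, or a nonconstant elliptic function, or, on a separatrix, a nonconstant function with a limit as $t\to+\infty$. Only the first case is possible, and it contradicts (\ref{nosquare}).
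\end{IEEEproof}

The kinetic energy $E=\frac12h\tr w$ satisfies $\dot E=w\tr\dot h=m\tr\dot CB$. Integration by parts shows that the work of a dipole moment $m$ held for a time $\tau$ obeys
\begin{equation}\label{workbound}
\Big|\int m\tr\dot CB\,dt\Big|\le\|m\|\,(4+\tau\max\|\dot B\|)
\end{equation}
at every angular rate. Next, given sampling instants $t_k$ and vectors $B_k$, define
\begin{equation*}
b_k=C(q(t_k))B_k,\qquad y_k=C(q(t_{k+1}))B_k-b_k .
\end{equation*}
Since $\|b_k+y_k\|=\|b_k\|$, we have $b_k\tr y_k=-\frac12\|y_k\|^2$. Thus the work of the dipole moment $b_k$ is
\begin{equation}\label{damping}
\begin{aligned}
\int_{t_k}^{t_{k+1}}b_k\tr\dot CB\,dt&=-\tfrac12\|y_k\|^2+Z_k\\
Z_k&=\int_{t_k}^{t_{k+1}}b_k\tr\dot C\,(B-B_k)\,dt .
\end{aligned}
\end{equation}
The first term is the damping supplied by the hold.

We now define the feedback. Time is divided into cycles of length $7T$ with six samples each. For $k=6j+i$, with $j\ge0$ and $0\le i\le5$, let
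\begin{equation}\label{clock}
\begin{aligned}
t_k&=(7j+x_i)T,\qquad B_k=B((7j+\bar x_i)T)\\
(x_i)&=(0,\ 1,\ 3,\ 4,\ 5+\theta_{2j},\ 6+\theta_{2j+1})\\
(\bar x_i)&=(\tfrac12,\ 2,\ \tfrac72,\ \tfrac{11}2,\ \tfrac{11}2,\ \tfrac{11}2)
\end{aligned}
\end{equation}
where the jitters satisfy $|\theta_l|\le\theta\le\frac14$. On $[t_k,t_{k+1})$ apply
\begin{multline}\label{law}
m_k=\epsilon^2k_1\,p(t_k)\times b_k\\
+\frac{\epsilon}{T}
\begin{cases}
(-1)^i(B_k-b_k) & i=0,1,2\\
k_2\|p(t_k)\|^2\,b_k & i=3,4,5 .
\end{cases}
\end{multline}
Thus $m_k$ is a function of $k$ and $q(t_k)$ only. It does not involve $J$ or the jitters, it vanishes at the target, and it is bounded by a constant times $1/T$. The first term is the proportional term of \cite{celani15}. The term with $k_2$ exploits (\ref{damping}). It has to fade out at the target, where the alternating term provides the damping instead.

The following conventions are used below. We assume $k_1,k_2\ge1$, $\epsilon k_1\le1$, $\epsilon k_2\le1$ and $7k_2T\le1$. Positive constants $c$, $K$ and those implied by $O(\cdot)$ may change from line to line. They depend only on the orbit, on $J_{min},J_{max}$, on the bound $r$ introduced next and, in Section~\ref{sec_high} only, on $\theta$. Constants $c_g$ and those in $O_g(\cdot)$ may also depend on $k_1,k_2$. None of them depends on $\epsilon$ or $T$. A \emph{window} consists of $N=\lceil1/(7T)\rceil$ consecutive cycles, so its length lies in $[1,1+7T]$.

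\section{Design at Bounded Rates}

Fix $r\ge1$, and set $V_0=1+r^2/J_{min}$ and $\bar r^2=4J_{max}(V_0+1)$. In this section the jitters are arbitrary numbers in $[-\theta,\theta]$.

We compare the closed loop with the system made of the kinematics in (\ref{model}) and
\begin{equation}\label{limit}
\dot h=-\frac{\epsilon}{7}\big(1+k_2\kappa\|p\|^2\big)\Gamma w-\epsilon^2k_1\Gamma p+\epsilon^2G .
\end{equation}
Here $\kappa$ is constant on each cycle, namely
\begin{equation*}
\kappa=\tfrac12\textstyle\sum_{i=3}^5(x_{i+1}-x_i)^2\in[\tfrac32,\tfrac32+3\theta^2]
\end{equation*}
with $x_6=7$. Moreover $F(t,q)=(C\tr B)\times B$ and
\begin{equation*}
G=\tfrac1{14}\Gamma AF-\tfrac4{21}\big((AF)\times(C\tr B-B)\big)\times B .
\end{equation*}
Since $C\tr=I+2q_4p^{\times}+O(\|p\|^2)$, we have $F=-2q_4\Gamma p+O(\|p\|^2)$ and
\begin{equation}\label{Gexp}
G=-q_4Sp+O(\|p\|^2),\qquad S(t)=\tfrac17\Gamma J^{-1}\Gamma .
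\end{equation}

\begin{lemma}\label{lem_cycle}
Let a window start at time $a$ with $\|h(a)\|\le\bar r$, and let $\rho=\|p(a)\|+\|h(a)\|$. For $T$ small enough, the solution of (\ref{model}) (\ref{law}) satisfies $\|p\|+\|h\|=O(\rho)$ on the window. Its final state differs by $O(T\rho)$ from the state at time $a+1$ of the solution of (\ref{limit}) with the same initial data.
\end{lemma}

\begin{IEEEproof}
Consider the first cycle. Quantities without a time argument are evaluated at $a$, and $x=(t-a)/T$. Since $\|m_k\|\le K\|p(t_k)\|/T$, induction over the six intervals gives $h(t)=O(\rho)$ and $q(t)-q=O(T\rho)$. With $\varphi(t)=\int_a^tw(t')\,dt'$ and $\varphi_k=\varphi(t_k)$,
\begin{align*}
C(t)\tr&=(I+\varphi(t)^{\times})C\tr+O(T^2\rho)\\
C(t)\tr C(t_k)&=I+(\varphi(t)-\varphi_k)^{\times}+O(T^2\rho).
\end{align*}
Let $s(x)$ equal $1,-1,1,0$ on $[0,1)$, $[1,3)$, $[3,4)$, $[4,7]$ respectively. Up to $O(T\rho)$, the torque $\dot h(t)$ is the sum of $-\epsilon^2k_1\Gamma p$ and of
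\begin{multline}\label{torque1}
\frac{\epsilon s}{T}\Big[\big((C\tr-I)B_k\big)\times B(t)\\
+(\varphi(t)\times C\tr B)\times B+\Gamma(\varphi(t)-\varphi_k)\Big]
\end{multline}
on the first three intervals, or of
\begin{equation}\label{torque2}
\frac{\epsilon k_2}{T}\|p\|^2\big[B_k\times B(t)-\Gamma(\varphi(t)-\varphi_k)\big]
\end{equation}
on the last three. In particular $\dot h(t)=\epsilon sF/T+O(\rho)$, so that
\begin{equation*}
\varphi(t)=T\big(xw+\epsilon Q(x)AF\big)+O(T^2\rho)
\end{equation*}
where $Q''=s$ and $Q(0)=Q'(0)=0$. On the four intervals above, $Q$ equals $x^2/2$, $1-(x-2)^2/2$, $(x-4)^2/2$ and $0$. Writing $x_i$ for the last sample before $x$, one finds
\begin{gather*}
\int sx\,dx=0,\qquad \int s\,(x-x_i)\,dx=-1,\\
\int sQ\,dx=-\tfrac43,\qquad\int s\,(Q-Q(x_i))\,dx=-\tfrac56 .
\end{gather*}

We now integrate the torque, up to $O(T^2\rho)$. By the midpoint rule, the first term of (\ref{torque1}) gives $\epsilon$ times the second difference of $F(\cdot,q)$ at the equally spaced points $x=\frac12,2,\frac72$. This is $O(T^2\rho)$. The other two terms give
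\begin{equation*}
-\tfrac43\epsilon^2T\big((AF)\times C\tr B\big)\times B-\epsilon T\Gamma\big(w+\tfrac56\epsilon AF\big)
\end{equation*}
which equals $-\epsilon T\Gamma w+7\epsilon^2TG$. In (\ref{torque2}), $B_k$ is the value of $B$ at the midpoint of $4\le x\le7$, so $B_k\times B(t)$ integrates to $O(T^3)$. The remaining term gives $-\epsilon Tk_2\kappa\|p\|^2\Gamma w$. Finally $\varphi(a+7T)=7Tw+O(T^2\rho)$.

Hence one cycle coincides, up to $O(T^2\rho)$, with an Euler step of length $7T$ for (\ref{limit}). The vector field of (\ref{limit}) is Lipschitz on bounded sets, and within a cycle both it and its time derivative are $O(\|p\|+\|h\|)$. So its exact flow also agrees with that step up to $O(T^2\rho)$. These estimates hold for every cycle, uniformly on any bounded set of states. The discrete Gronwall inequality over $N$ cycles completes the proof, the excess of the window over unit length contributing $O(T\rho)$.
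\end{IEEEproof}

Let $\bar S=\int_0^1S\,dt$ and $V=V_1+\delta V_2$, where
\begin{align*}
V_1&=E+\epsilon^2p\tr(k_1q_4H+\bar S)p\\
V_2&=\epsilon p\tr H^{-1}h+\tfrac37\epsilon^2k_2\big(\tfrac23-q_4+\tfrac13q_4^3\big).
\end{align*}

\begin{lemma}\label{lem_lyap}
There exist $L>0$ and $0<\theta^*\le\frac14$, independent of the gains, with the following property. Let $\theta\le\theta^*$ and $\delta=Lk_1/k_2$, let $k_1$ and $k_2/k_1$ be large enough, and then let $\epsilon$ be small enough. Every solution of (\ref{limit}) with $\|h(a)\|\le\bar r$ satisfies
\begin{equation*}
V(a+1)-V(a)\le-c_g\epsilon\sigma^2,\quad\sigma=\|h(a)\|+\epsilon\|p(a)\| .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $h_0=h(a)$, and let $\nu$ be the minimum of $\|p\|$ on $[a,a+1]$. By Gronwall's inequality, on that interval $\|h\|+\epsilon\|p\|=O(\sigma)$, and therefore
\begin{equation}\label{apriori}
\begin{gathered}
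h=h_0+O_g(\epsilon\sigma),\qquad\nu\le\|p\|\le\nu+K\sigma\\
\dot q=O(\sigma),\qquad\dot w=O_g(\sigma^2+\epsilon\sigma).
\end{gathered}
\end{equation}

Consider a free motion with momentum $\lambda e$, where $\|e\|=1$ and $0\le\lambda\le\bar r$. The integral of $\|(Ae)\times B\|^2$ over $[a,a+1]$ is positive, by Lemma~\ref{lem_free} if $\lambda>0$ and by $H>0$ if $\lambda=0$. It is continuous in $(\lambda,e,q(a),J,a\bmod1)$, which ranges over a compact set. By (\ref{apriori}), our solution is $O_g(\epsilon\sigma)$-close to the free motion with the same initial data. Consequently
\begin{equation}\label{excite}
\int_a^{a+1}\|w\times B\|^2dt\ge c\|h_0\|^2-O_g(\epsilon^2\sigma^2).
\end{equation}

Differentiating, and using (\ref{Gexp}) and $q_4^2=1-\|p\|^2$, we get
\begin{align*}
\dot V_1={}&-\tfrac{\epsilon}{7}(1+k_2\kappa\|p\|^2)\|w\times B\|^2+O(\epsilon^2k_1\|p\|^2\|h\|)\\
&+\epsilon^2p\tr\big[k_1(H-\Gamma)+q_4(\bar S-S)\big]w\\
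\dot V_2={}&-\epsilon^3k_1\|p\|^2+O(\epsilon\|h\|^2+\epsilon^3\|p\|^2)\\
&+O(\theta^2\epsilon^2k_2\|p\|^3\|h\|)\\
&+p\tr H^{-1}(H-\Gamma)\big[\tfrac3{14}\epsilon^2k_2\|p\|^2w+\epsilon^3k_1p\big].
\end{align*}
Matrices $H-\Gamma$ and $\bar S-S$ have zero mean. By (\ref{apriori}) and $\epsilon\|p\|=O(\sigma)$, the coefficients of their entries vary by $O_g(\epsilon^2\sigma^2)$ on the interval. So the last term of each derivative integrates to $O_g(\epsilon^2\sigma^2)$. Set
\begin{equation*}
\xi_1=(\epsilon k_2)^{1/2}\nu\|h_0\|,\qquad\xi_2=(\epsilon^3/k_2)^{1/2}k_1\nu .
\end{equation*}
For $k_1$ large, (\ref{apriori}), (\ref{excite}) and $\nu\le1$ show that the increments over $[a,a+1]$ satisfy, up to $O_g(\epsilon^2\sigma^2)$,
\begin{align*}
\Delta V_1&\le-c\epsilon\|h_0\|^2-c\xi_1^2+K\xi_1\xi_2\\
\delta\Delta V_2&\le\delta K\epsilon\|h_0\|^2-\tfrac L2\xi_2^2+LK\theta^2\xi_1\xi_2 .
\end{align*}
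With these $c$ and $K$, choose $L=4K^2/c$ and $\theta^*=\min\{\frac14,L^{-1/2}\}$, and take $k_2/k_1$ so large that $\delta K\le c/2$. Since $2K\xi_1\xi_2\le c\xi_1^2+\frac L4\xi_2^2$,
\begin{equation*}
\Delta V\le-\tfrac c2\epsilon\|h_0\|^2-\tfrac L4\xi_2^2+O_g(\epsilon^2\sigma^2).
\end{equation*}
For small $\epsilon$, (\ref{apriori}) gives $\sigma\le2(\|h_0\|+\epsilon\nu)$, and the claim follows.
\end{IEEEproof}

We say that the parameters are \emph{chosen in order} if $k_1$ is large enough, then $k_2$ is large enough, then $\epsilon$ is small enough, and then $T$ is small enough. Each threshold depends only on the orbit, on $J_{min},J_{max},r,\theta$, and on the preceding parameters.

\begin{theorem}\label{th_bounded}
\emph{(Bounded rates).} Under Assumption~\ref{hyp}, fix $r\ge1$ and $0\le\theta\le\theta^*$, and let the parameters be chosen in order. Then, for every jitter sequence in $[-\theta,\theta]$, equilibrium $(q,\omega)=(\bar q,0)$ is locally exponentially stable for (\ref{model}) (\ref{law}), with a decay rate independent of $T$. Moreover, $p\to0$ and $\omega\to0$ whenever $\|J\omega\|\le r$ at the start of some cycle.
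\end{theorem}

\begin{IEEEproof}
Both $(\pm\bar q,0)$ are critical points of $V$ on $\mathbb{S}^3\times\mathbb{R}^3$, so the gradient of $V$ is $O_g(\|p\|+\|h\|)$ on bounded sets. Consider a window that starts with $\|h\|\le\bar r$. By Lemmas \ref{lem_cycle} and \ref{lem_lyap} and $\sigma\ge\epsilon\rho$, the increment of $V$ over it along (\ref{model}) (\ref{law}) satisfies
\begin{equation}\label{decrease}
\Delta V\le-c_g\epsilon^3\rho^2+O_g(T\rho^2)\le-\tfrac12c_g\epsilon^3\rho^2
\end{equation}
for small $T$.

For small $\epsilon$ we have $|V-E|\le1+E/2$ everywhere. Hence $\|h\|\le r$ implies $V\le V_0$, and $V\le V_0$ implies $\|h\|\le\bar r$. So (\ref{decrease}) applies to all successive windows. Since $V\ge-1$, the values of $\rho^2$ are summable, and convergence follows from Lemma~\ref{lem_cycle}.

Finally, $\delta$ is small and the last term of $V_2$ is nonnegative, so $c\epsilon^2\rho^2\le V\le O_g(\rho^2)$ when $q_4\ge\frac12$. Near $(\bar q,0)$, inequality (\ref{decrease}) therefore contracts $V$ by a factor independent of $T$, while Lemma~\ref{lem_cycle} keeps the state close to $(\bar q,0)$ within each window. This gives local exponential stability.
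\end{IEEEproof}

\section{Design at Arbitrary Rates}\label{sec_high}

From now on $\theta>0$, and the jitters are independent and uniformly distributed on $[-\theta,\theta]$. Consider a window starting at time $a$ from a given state, and set
\begin{equation*}
\lambda=\|h(a)\|\ge1,\qquad\beta=\min\{1,T\lambda\}\ge T .
\end{equation*}
The spacecraft may now make any number of turns between two samples, so Lemma~\ref{lem_cycle} is of no use. We rely on (\ref{damping}) instead. For cycle $j$ let
\begin{equation*}
X_j=\|p(t_k)\|^2\|y_k\|^2\quad\text{with }k=6j+4 .
\end{equation*}

\begin{lemma}\label{lem_energy}
For $\epsilon$ small enough and for all values of the jitters,
\begin{equation}\label{slow}
h(t)=h(a)+O_g(\epsilon\lambda)
\end{equation}
on the window, and over each of its cycles
\begin{equation}\label{balance}
\Delta E\le\frac{\epsilon}{T}\Big(K\beta^2-\frac{k_2}{2}X_j\Big).
\end{equation}
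\end{lemma}

\begin{IEEEproof}
As long as $\|h\|\le2\lambda$, both $q$ and $B$ vary by $O(\beta)$ over a cycle. Let $F_c,A_c,h_c$ be values at the start of the cycle. Then $\dot h=\epsilon sF_c/T+O(\epsilon\beta/T)$ on the first three intervals, and $\dot h=O(\epsilon k_2\beta/T)$ on the last three. Since $\int s\,dx=0$, a whole cycle changes $h$ by $O_g(\epsilon\beta)$, and a part of a cycle changes it by $O_g(\epsilon)$. As $N\beta\le\lambda$, this proves (\ref{slow}), and for small $\epsilon$ the bound $2\lambda$ is never reached.

The work on the first three intervals is $O(\epsilon\beta^2/T)$. If $T\lambda\ge1$, this follows from (\ref{workbound}). If $T\lambda<1$, then $w=A_c(h_c+\epsilon Q'F_c)+O(\lambda\beta)$, so the work is
\begin{equation*}
\int_0^4(h_c+\epsilon Q'F_c)\tr A_c\,\epsilon Q''F_c\,dx+O(\epsilon\lambda\beta).
\end{equation*}
The integral vanishes because $Q'(0)=Q'(4)=0$, and $\lambda\beta=\beta^2/T$.

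On the last three intervals, (\ref{workbound}) and $\dot C=O(\lambda)$ show that the term with $k_1$ does work $O(\epsilon\beta)=O(\epsilon\beta^2/T)$. By (\ref{damping}), the term with $k_2$ does work at most $(\epsilon k_2/T)(Z-X_j/2)$, where $Z$ is the sum of $\|p(t_k)\|^2Z_k$ over these intervals. Since $k_2T\le1$, it remains to show that $Z=O(T\beta^2)$.

If $T\lambda\ge1$, integration by parts gives $Z_k=O(T)$. If $T\lambda<1$, the row vector $\|p(t_k)\|^2b_k\tr\dot C(t)$ is $O(\lambda)$ and varies by $O(\lambda\beta)$ over the three intervals. The vector $B-B_k$ is $O(T)$, and its integral over them is $O(T^3)$. Hence $Z=O(\lambda T^3+\lambda\beta T^2)=O(T\beta^2)$.
\end{IEEEproof}

\begin{lemma}\label{lem_alias}
For $\epsilon$ and $T$ small enough, the sum over the cycles of the window satisfies $\mathbb{E}\sum_jX_j\ge cN\beta^2$.
\end{lemma}

\begin{IEEEproof}
Let $e=h(a)/\lambda$. Since $H>0$ and $B$ is Lipschitz, there are constants $\alpha,\ell>0$ and an interval $\mathcal{I}\subset[a,a+1]$ of length $\ell$ on which $\|e\times B\|\ge\alpha$.

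\emph{Step 1: short time scales.} Fix $d>0$. We claim that there is $c_d>0$, independent of the gains, such that the following holds for small $\epsilon$. If $\|v\|\le2$, $\|e\times v\|\ge\alpha$ and $b\in\mathbb{R}^3$, then each of
\begin{equation}\label{three}
\lambda^{-2}\|p\|^2\|w\times v\|^2,\qquad\|p\|^2,\qquad\|Cv-b\|^2
\end{equation}
has mean at least $c_d$ on every subinterval of the window of length at least $d/\lambda$.

Splitting the subinterval costs at most a factor $2$, so we may assume that its length is $d/\lambda$. Multiply time by $\lambda$. By (\ref{slow}), the motion is then $O_g(\epsilon)$-close, with a constant depending on $d$, to a free motion of duration $d$ with momentum $e$. For that free motion the first two means are positive by Lemma~\ref{lem_free}. The third is at least the variance of $Cv$, which is positive because $\|\dot Cv\|=\|w\times v\|$. The data $e$, $v$, $J$ and the initial attitude range over a compact set, so these three lower bounds are uniform. They persist under a uniformly small perturbation, which proves the claim.

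\emph{Step 2: an integral bound.} For all values of the jitters,
\begin{equation}\label{integral}
\int_a^{a+1}\|p\|^2\|w\times B\|^2dt\ge c\lambda^2 .
\end{equation}
Indeed, let $\Lambda$ be a large constant. If $\lambda\ge\Lambda$, then $\mathcal{I}$ contains at least $\ell\lambda/2$ disjoint intervals of length $1/\lambda$. On each of them $B$ is within $O(1/\Lambda)$ of its initial value, and Step~1 with $d=1$ gives (\ref{integral}). If $1\le\lambda\le\Lambda$, the motion on $[a,a+1]$ is $O_g(\epsilon)$-close to a free one, and (\ref{integral}) follows from Lemma~\ref{lem_free} by compactness.

\emph{Step 3: slow rotation.} Suppose $T\lambda\le\eta<1$. For $t$ in cycle $j$ and $k=6j+4$, we have $p(t_k)=p(t)+O(\beta)$ and
\begin{equation*}
\frac{y_k}{t_{k+1}-t_k}=\dot C(t)B(t)+O(\lambda\beta)+O_g(\epsilon\lambda).
\end{equation*}
Since $t_{k+1}-t_k\ge T/2$, at every such $t$
\begin{equation*}
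X_j\ge\frac{T^2}{4}\Big[\|p\|^2\|w\times B\|^2-\lambda^2\big(K\eta+O_g(\epsilon)\big)\Big].
\end{equation*}
Average over each cycle, sum, and use (\ref{integral}). For a small constant $\eta$, independent of the gains, and for small $\epsilon$, we obtain $\sum_jX_j\ge cT\lambda^2\ge cN\beta^2$.

\emph{Step 4: fast rotation.} Suppose $T\lambda\ge\eta$, and use Step~1 with $d=2\theta\eta$. For small $T$, at least $\ell N/4$ cycles lie in $\mathcal{I}$. Let $j$ be one of them, let $k=6j+4$, and condition on the jitters of the earlier cycles.

The dipole moment $m_{k-1}$ does not depend on $\theta_{2j}$. Thus $q(t_k)$ is the value of one fixed trajectory, the one with $\theta_{2j}=\theta$, at a time uniformly distributed on an interval of length $2\theta T\ge d/\lambda$. The second function in (\ref{three}) shows that the conditional mean of $\|p(t_k)\|^2$ is at least $c_d$.

Now condition on $\theta_{2j}$ as well. The dipole moment $m_k$ does not depend on $\theta_{2j+1}$. The same argument, applied to the third function in (\ref{three}) with $v=B_k$ and $b=b_k$, shows that the conditional mean of $\|y_k\|^2$ is at least $c_d$. Hence $\mathbb{E}X_j\ge c_d^2\ge c_d^2\beta^2$.
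\end{IEEEproof}

The main result follows.

\begin{theorem}\label{th_global}
\emph{(Arbitrary rates).} Under Assumption~\ref{hyp}, fix $r\ge1$ and $0<\theta\le\theta^*$. Let the jitters be independent and uniform on $[-\theta,\theta]$, and let the parameters be chosen in order. Then the conclusions of Theorem~\ref{th_bounded} hold, and from every initial state the solution of (\ref{model}) (\ref{law}) satisfies $p\to0$ and $\omega\to0$ with probability one. The first time $t^*$ at which $\|J\omega\|\le1$ satisfies
\begin{equation}\label{time}
\mathbb{E}\,t^*\le\frac{K}{\epsilon}\Big(\log(1+E(0))+T^2E(0)\Big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The constants $K$ in (\ref{balance}) and $c$ in Lemma~\ref{lem_alias} do not depend on $k_2$. So for large $k_2$, over any window starting with $\lambda\ge1$ and conditionally on the past,
\begin{equation}\label{drift}
\mathbb{E}\,\Delta E\le-c\epsilon\beta^2/T^2=-c\epsilon\min\{\lambda^2,T^{-2}\}.
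\end{equation}
The function $\Phi(E)=\log(1+E)+T^2E$ is nonnegative and concave, and $\Phi'(E(a))\ge c(\lambda^{-2}+T^2)$. Hence $\mathbb{E}\,\Delta\Phi\le-c\epsilon$.

Divide $[0,\infty)$ into consecutive windows, and let $n^*$ be the number of windows that precede the first one starting with $\|h\|\le1$. Summing the last inequality gives $c\epsilon\,\mathbb{E}\min\{n,n^*\}\le\Phi(E(0))$ for every $n$. Thus $n^*$ is almost surely finite, and (\ref{time}) holds because $t^*\le2n^*$. From that window on, Theorem~\ref{th_bounded} gives convergence whatever the later jitters are.
\end{IEEEproof}

If only detumbling is required, the attitude sensor and the field model can be dropped too. It is enough to copy the magnetometer reading to the coils.

\begin{proposition}\label{prop_mag}
\emph{(Magnetometer only).} Under Assumption~\ref{hyp}, use the instants $t_k$ of (\ref{clock}) with independent uniform jitters and $0<\theta\le\frac14$, and apply
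\begin{equation*}
m_k=\frac{\epsilon}{T}\,C(q(t_k))B(t_k).
\end{equation*}
There is $r_0$, depending only on the orbit, $J_{min}$, $J_{max}$ and $\theta$, such that for small $\epsilon$ and $T$ the first time at which $\|J\omega\|\le r_0$ satisfies (\ref{time}) for every initial state.
\end{proposition}

\begin{IEEEproof}
Set $B_k=B(t_k)$. Now $\dot h=O(\epsilon\beta/T)$, so (\ref{slow}) holds and the proof of Lemma~\ref{lem_alias} applies unchanged. A direct bound and an integration by parts give $Z_k=O(T\beta)$. By (\ref{damping}) and $\|p\|\le1$, over a window
\begin{equation*}
\mathbb{E}\,\Delta E\le\frac{\epsilon N}{T}\,(KT\beta-c\beta^2).
\end{equation*}
If $\lambda\ge r_0=\max\{1,2K/c\}$ and $T\le1/r_0$, then $\beta\ge r_0T$ and (\ref{drift}) holds. We conclude as before.
\end{IEEEproof}

In continuous time the law of Proposition~\ref{prop_mag} would produce no torque at all.

\section{Limits of Any Design}\label{sec_limits}

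The next statement concerns four features of our results: the hold, the departure from a periodic grid, the quadratic detumbling time, and the gain of order $1/T$.

\begin{proposition}\label{prop_limits}
Under Assumption~\ref{hyp} the following hold.
\begin{enumerate}
\item For any continuous-time feedback $m=\mu(t,q)$ of class $C^1$, the initial states from which $p\to0$ and $\omega\to0$ form a set of measure zero.
\item Let all $t_k$ be multiples of $T$, and let $m_k$ be computed by a deterministic controller, with or without memory, from the samples of $q$ and $CB$. If for some initial controller state the spacecraft can remain at rest at $\bar q$, then with the same controller state it can also spin forever at rate $4\pi/T$.
\item If $T/2\le t_{k+1}-t_k\le2T\le1$ and $\|m_k\|\le M/T$, then $E(t)\ge E(0)-KM(t+T)/T^2$, however the $m_k$ are chosen.
\item Let $t_{k+1}-t_k\le2T$, and let a memoryless attitude feedback have linear approximation $m_k=D_kp(t_k)$ at $\bar q$. If the linearized closed loop decays as $\exp(-\gamma t)$, then $\sup_k\|D_k\|\ge c\min\{\gamma/T,1/T^2\}$.
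\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) In the variables $(q,\omega)$ the free dynamics is divergence free, and the torque does not depend on $\omega$. By Liouville's theorem the flow preserves volume. If the set had positive measure, Egorov's theorem would give a subset of positive measure on which convergence is uniform. The volume of its image would tend to zero, a contradiction.

2) At rest, $m_k\times B(t)=0$ on an interval. Since $B$ is analytic and $H>0$, this forces $m_k=0$. A free spin from $\bar q$ about a principal axis at rate $4\pi/T$ produces the same samples as rest. By induction it receives the same zero dipole moments.

3) At most $1+2t/T$ intervals begin in $[0,t]$. Apply (\ref{workbound}) to each of them.

4) Let $\tau=t_{k+1}-t_k$ and $g=\sup_k\|D_k\|$. The linearized step for $(p,\omega)$ has the form
\begin{equation*}
\begin{bmatrix}I+O(g\tau^2)&\frac{\tau}{2}I\\O(g\tau)&I\end{bmatrix}
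\end{equation*}
so its determinant is $\det(I+O(g\tau^2))$. If $gT^2$ is below a small constant, this is at least $\exp(-KgT\tau)$. The product of the determinants decays as $\exp(-6\gamma t)$, hence $6\gamma\le KgT$.
\end{IEEEproof}

By item 3, for fixed gains the term $T^2E(0)$ in (\ref{time}) is optimal up to a constant factor as $E(0)\to\infty$. This is so even among controllers that know the full state and the inertia, if they obey the same bounds on dipole moment and hold times.

\section{Case study}

We take the data of \cite{celani15} in SI units: $J=\text{diag}[27\ 17\ 25]$ kg\,m$^2$, altitude 450 km, inclination $87^{\circ}$, and $T=20$ s. By item 2 of Proposition~\ref{prop_limits}, the output feedback of \cite{celani15}, started at the equilibrium of its filter, never reacts to a principal-axis spin from $\bar q$ at $\pi/5\approx0.63$ rad/s. The orbit satisfies Assumption~\ref{hyp}, so feedback (\ref{law}), tuned as in Theorem~\ref{th_global}, recovers almost surely from this and from any other initial state.

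A first-order estimate indicates the actuation involved. The rate term used in \cite{celani15} has damping coefficient $3\cdot10^8\|B\|^2$. At low rates, a held dipole moment $g\,b_k$ has mean damping coefficient $gT\|B\|^2/2$. For $\|B\|=2.43\cdot10^{-5}$ T, the two agree when the held moment is about 730 A\,m$^2$. In the same field, the rate term commands up to about 300 A\,m$^2$ at the initial rate considered in \cite{celani15}. These figures are only indicative. We have not evaluated the thresholds in our theorems or run simulations, and we do not claim that $T=20$ s is small enough.

\section{Conclusion}

Holding the dipole moment between samples is a source of damping. For a circular non-equatorial orbit in a known dipole field, and with suitable gains and fast sampling, it makes both the rate sensor and the filter unnecessary. With a small random jitter it also removes every restriction on the initial rate. The results concern the exact field model without disturbances or measurement noise. The limit quaternion may be $\bar q$ or $-\bar q$, and stability is asserted only for $\bar q$. We have shown that the sampling instants must leave the periodic grid, but not that they must be random. Whether a deterministic aperiodic clock suffices remains open.

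\end{document}
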